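# On the limits of symmetry-breaking constraints, and a linear-size narrowing, for circle packing in a square

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard formulation for packing $n$ equal circles in a square has $\binom n2$ nonconvex distance constraints. We ask how many become redundant, in the sense that deleting them leaves the feasible set unchanged, once symmetry is broken. If the added constraints are closed and convex and keep a relabelled copy of every configuration, none does. Suppose next that they are also inequalities $x_i\le x_j$ or $y_i\le y_j$, and that solutions below a fixed fraction, less than one, of the optimum are cut off. Then $\Omega(n^{3/2})$ constraints remain. The strong constraints of Costa, Hansen and Liberti attain this order, whereas their mixed constraints with $L\ge2$ leave $\Theta(n^2)$.

These limits disappear if only one optimum has to survive. We give explicit boxes, of side at most $10+o(1)$ radii, which contain the centres of some optimal packing. They yield an exact formulation with $O(n)$ constraints, whose root relaxation bound and local optima are all within a constant factor of the optimum.

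*Keywords:* symmetry breaking, narrowing, circle packing, redundant constraints, bounded displacement

## 1. Introduction

Packing equal circles in a square is a standard test for spatial Branch-and-Bound (sBB). We work with the following equivalent problem, and assume $n\ge3$ throughout.

> Point Packing in a Square (PPS). Find the largest $d_n$ such that $Q=[0,1]^2$ contains $n$ points at mutual distance at least $d_n$.

The optimal radius is $d_n/(2+2d_n)$. A *narrowing* of a formulation is obtained by adding constraints that keep at least one global optimum. Costa, Hansen and Liberti [1] proposed three narrowings, based on *weak*, *strong* and *mixed* Symmetry Breaking Constraints (SBCs). They observed that SBCs improve both the relaxation bounds and the solutions found by the local solver, and their experiments favoured the mixed SBCs. We study how much of the nonconvex part of the formulation such constraints can remove, and how much more a narrowing can achieve.

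### 1.1. Known narrowings

Anstreicher [2] confined half of the points to a half of the square, and a quarter of them to a quadrant. Bounds on the coordinates are also the subject of [3]. Costa [4] derived constraints from the boundary properties of optimal packings found by Locatelli and Raber [5]. Verified methods such as [6] confine each point to a small tile, but must enumerate many combinations of tiles. Hojny and Liberti [7] compare recent methods for tightening bounds during the search.

### 1.2. Known guarantees

Khajavirad [8] determined the values of the usual linear and semidefinite relaxations under the strong SBCs and the bounds of [2], proving Anstreicher's conjectures. These values stay bounded away from zero, so they overestimate $d_n$ by a factor of order $\sqrt n$.

The *number* $d_n$ is known much more accurately, for instance from Oler's inequality [9], and we do not improve its numerical estimates. Such estimates do not say where a given point lies or which points it can touch. We know of no earlier explicit narrowing, valid for all $n$, that locates every point to within $O(d_n)$ or needs only $O(n)$ distance constraints.

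### 1.3. Contents and contributions

Sect. 2 gives the formulation and definitions. Sect. 3 contains the lower bounds, which concern SBCs that keep a relabelled copy of every configuration. Closed convex SBCs of this kind make no distance constraint redundant (Theorem 1). Now fix $\varepsilon\in(0,1)$ and cut off the solutions of value below $(1-\varepsilon)d_n$. Every system of comparisons $x_i\le x_j$, $y_i\le y_j$ then leaves $\Omega(n^{3/2})$ distance constraints (Theorem 2). The strong SBCs are therefore optimal in this class up to a constant factor.

Sect. 4 contains the main construction. However the square is cut into $n$ rectangles of equal area, some optimal packing has its $i$-th point within $\ell_\infty$ distance $1.58\,d_n$ of the $i$-th rectangle (Theorem 3). This gives a narrowing with $O(n)$ distance constraints and no cutoff (Theorem 4).

| Added constraints | Distance constraints needed, no cutoff | With cutoff $(1-\varepsilon)d_n$, $\varepsilon$ fixed |
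|---|---|---|
| Weak SBCs, or mixed SBCs with $L\ge2$ | $\binom n2$ | $\Theta(n^2)$ |
| Strong SBCs | $\binom n2$ | $\Theta(n^{3/2})$ |
| Any order system (Sect. 2.3) | $\binom n2$ | $\Omega(n^{3/2})$ |
| The boxes of Sect. 4.2 | $O(n)$ | $O(n)$ |

Sect. 5 proves, for the new narrowing, guarantees for both effects observed in [1]. For large $n$, the root bound on $d_n$ is within a factor $8$ of $d_n$, and every local optimum is within a factor $134$. Moreover, any fixed relative gap can be certified by an sBB tree whose size does not depend on $n$.

Theorem 3 builds on two known ideas. One is Laczkovich's use of Hall's theorem to match an evenly spread set with a lattice [10] (see the survey [11]). The other is the exchange property of completely saturated packings [12].

## 2. The PPS formulation

Write $p_i=(x_i,y_i)$ and $p=(p_1,\dots,p_n)$. The formulation is

$$\max\ \alpha \tag{1}$$
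$$\forall i<j\le n\qquad \|p_i-p_j\|^2\ge\alpha \tag{2}$$
$$p\in Q^n,\qquad \alpha\ge0, \tag{3}$$

with optimal value $d_n^2$. A set is *$d$-separated* if its points are at mutual Euclidean distance at least $d$. We write $|A|$ for area and $\#S$ for cardinality. All rectangles are closed and axis-parallel.

### 2.1. The range of the optimal value

The following lemma is classical [13]. We include a proof because we need this local form.

**Lemma 1.** *Let $S\subseteq[0,s]^2$ be $d$-separated, with $d>0$. There are sets $V_q\subseteq[-d/2,s+d/2]^2$, for $q\in S$, with disjoint interiors, such that $V_q$ lies within distance $d/\sqrt3$ of $q$ and $|V_q|\ge\frac{\sqrt3}2d^2$.*

*Proof.* Reflect $S$ repeatedly in the sides of $[-d/2,s+d/2]^2$. The resulting infinite set is $d$-separated, and the Voronoi cell of each $q\in S$ lies in that square. Let $V_q$ be the part of this cell in the disc of radius $d/\sqrt3$ about $q$.

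The set $V_q$ is the disc minus some caps, of half-angles $\theta_k\le\pi/6$. The caps have disjoint interiors, because an open disc of radius $d/\sqrt3$ cannot contain three $d$-separated points. Hence $\sum_k\theta_k\le\pi$.

A cap has area $\frac{d^2}3f(\theta_k)$, where $f(\theta)=\theta-\sin\theta\cos\theta$ is convex on $[0,\pi/6]$ and $f(0)=0$. The total area of the caps is thus at most $\frac{d^2}3\cdot6f(\pi/6)=\frac{\pi}3d^2-\frac{\sqrt3}2d^2$. □

Define

$$\lambda=\Big(\frac2{\sqrt3\,n}\Big)^{1/2},\qquad \delta=\frac\lambda{1-\lambda},\qquad \nu=n\delta^2 .$$

Lemma 1 gives $d_n/\lambda\le1+d_n$. Conversely, a random translate of the hexagonal lattice of spacing $\lambda$ has on average $n$ points in $Q$. Therefore

$$\lambda\le d_n\le\delta. \tag{4}$$

For $n\ge3$ we have $\delta\le3\lambda$ and $\delta<2$. The sequence $\nu$ is bounded and tends to $2/\sqrt3$.

### 2.2. Linear relaxation

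Consider an sBB node with bounds $l_i\le x_i\le u_i$. The usual relaxation [14] replaces each product of variables by a new variable. It does so in the distance constraints, in the inequalities

$$(x_i-l_i)(u_i-x_i)\ge0,\qquad (x_i-l_i)(x_j-l_j)\ge0,\qquad (u_i-x_i)(u_j-x_j)\ge0, \tag{5}$$

and in their analogues for $y$.

**Lemma 2.** *Suppose that the formulation contains the distance constraint for $\{i,j\}$, and that the node confines $p_i$ and $p_j$ to a common $w\times w'$ rectangle. Then the relaxation implies $\alpha\le w^2+w'^2$.*

*Proof.* Let $[a,b]$ contain the ranges of $x_i$ and $x_j$, with $b-a=w$. Then

$$w^2-(x_i-x_j)^2=(x_i-a)(b-x_i)+(x_j-a)(b-x_j)+(x_i-a)(x_j-a)+(b-x_i)(b-x_j).$$

Each term on the right is a product from (5) plus an affine function that is nonnegative at the node. The linearization of $(x_i-x_j)^2$ is therefore at most $w^2$. The same argument applies to $y$. □

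### 2.3. Relabelling systems and essential pairs

A *relabelling system* is a closed set $K\subseteq Q^n$ such that every $p\in Q^n$ can be brought into $K$ by permuting its points. An *order system* is a relabelling system defined by inequalities of the forms $x_i\le x_j$ and $y_i\le y_j$, with $i\ne j$. The three classes of [1] are order systems.

1. The weak SBCs are $x_1\le x_i$ for all $i>1$.
2. The strong SBCs are $x_1\le\dots\le x_n$.
3. The mixed SBCs, with parameter $L\le n/2$, split the labels into consecutive blocks of size $L$, the last possibly shorter. Each block is sorted by $x$, and the first labels of the blocks are sorted by $y$. For $L=1$ these are the strong SBCs in $y$.

Given $K$ and $c\ge0$, a pair $\{i,j\}$ is *essential at cutoff $c$* if some $(p,\alpha)$, with $p\in K$ and $\alpha\ge c^2$, violates (2) for this pair and for no other. A subset of (2) that describes the same feasible set under $p\in K$, $\alpha\ge c^2$ must contain every essential pair. The cutoff models the value of an incumbent solution.

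## 3. Limits of symmetry breaking

### 3.1. Convex systems

The first bound rests on the fact that a half-turn reverses a collinear configuration.

**Theorem 1.** *For every convex relabelling system $K$, all $\binom n2$ pairs are essential at cutoff $0$.*

*Proof.* Fix $i\ne j$, and let $o$ be the centre of $Q$. For a unit vector $v\in\mathbb R^2$, put

$$K_v=\{z\in[-\tfrac12,\tfrac12]^n \mid (o+z_1v,\dots,o+z_nv)\in K\}.$$

This set is closed and convex. Its images under coordinate permutations cover the cube, so its volume is at least $1/n!$. Let $m^+(v)$ and $m^-(v)$ be the volumes of its parts with $z_i>z_j$ and $z_i<z_j$.

Both functions are upper semicontinuous. Indeed, if $v_k\to v$ and $z\in K_{v_k}$ for infinitely many $k$, then $z\in K_v$, so the reverse Fatou lemma applies.

Suppose that for each $v$ one of $m^+(v)$, $m^-(v)$ is zero. Then the closed sets $\{m^+\ge1/n!\}$ and $\{m^-\ge1/n!\}$ partition the unit circle. Since $K_{-v}=-K_v$, the map $v\mapsto-v$ exchanges them, so both are nonempty. This contradicts the connectedness of the circle.

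Hence some $K_v$ has interior points on both sides of the hyperplane $z_i=z_j$, and by convexity also on it. Choose such a point with no other equality between its coordinates. It gives $p\in K$ in which $p_i=p_j$ is the only coincidence. Take $\alpha$ to be the least squared distance among the other pairs. □

### 3.2. Order systems

Let $\sigma,\tau$ be two linear orders on the labels (a *sequence pair* [15]). Write $i\to j$ if $i$ precedes $j$ in both orders. Write $i\uparrow j$ if $i$ precedes $j$ in $\sigma$ and follows it in $\tau$. A placement of labels is *compatible* if $i\to j$ implies $x_i\le x_j$, and $i\uparrow j$ implies $y_i\le y_j$.

We use a theorem of Gaetz and Gao [16, Theorem 5 and Proposition 6]. Let $w_0\in S_k$ be the reversal, and let $[\mathrm{id},u]_R$ denote an interval in the right weak order. *For every $u\in S_k$, each $w\in S_k$ can be written as $w=b^{-1}a$ with $a\in[\mathrm{id},u]_R$ and $b\in[\mathrm{id},uw_0]_R$.* The next lemma restates it geometrically.

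**Lemma 3.** *Any $k$ labels can be assigned compatibly to any $k$ points of the plane.*

*Proof.* Rename the labels $1,\dots,k$ in the order $\sigma$, and let $u$ be the word listing them in the order $\tau$. Written as words, the linear extensions of $\to$ form $[\mathrm{id},u]_R$, and those of $\uparrow$ form $[\mathrm{id},uw_0]_R$ [16, Proposition 7].

Let $w(s)$ be the $y$-rank of the point of $x$-rank $s$, with ties broken arbitrarily. Write $w=b^{-1}a$ as above, and give that point the label $a(s)=b(w(s))$. The labels then read $a$ from left to right and $b$ from bottom to top. □

Given an order system, let $D$ be the digraph with an arc $(i,j)$ for each constraint $x_i\le x_j$ or $y_i\le y_j$. Let $D'$ be obtained by reversing the arcs that come from $y$. Distinct points on the line $y=x$ can be labelled feasibly, so $D$ is acyclic. The line $y=1-x$ shows in the same way that $D'$ is acyclic. If $\sigma$ and $\tau$ are topological orders of $D$ and $D'$, every compatible placement satisfies the system.

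For the rest of this section fix $\varepsilon\in(0,1)$, and put

$$c=(1-\varepsilon)d_n,\qquad t=\lfloor\varepsilon/(2d_n)\rfloor .$$

By (4) we have $t\le\sqrt n/2$, and so $t^2+t\le n$.

**Proposition 1.** *Suppose that $i$ and $j$ occupy positions $a+1$ and $a+k$ of a topological order $\sigma$ of $D$, where $0\le a\le t^2$ and $2\le k\le t$. Then $\{i,j\}$ is essential at cutoff $c$.*

*Proof.* Fix a topological order $\tau$ of $D'$. We place three groups of labels, consecutive in $\sigma$.

1. The first $a$ labels are placed compatibly, by Lemma 3, on distinct points of the grid $\{0,c,\dots,(t-1)c\}^2$.

2. The next $k$ labels are placed in $[tc,(2t-1)c]^2$. If $i\to j$, put them on a vertical segment with spacing $c$, from top to bottom in the order $\tau$, and then raise $j$ to the position of $i$. If $i\uparrow j$, put them on a horizontal segment with spacing $c$, from left to right in the order $\tau$, and then move $j$ rightwards to the position of $i$. In both cases the group is compatible before $j$ moves. It stays compatible because $j$ is last in $\sigma$ within the group, and so occurs only on the larger side of its inequalities.

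3. The remaining labels are placed compatibly, by Lemma 3, on distinct points of an optimal packing scaled into $[\varepsilon,1]^2$. These points are $c$-separated.

Since $2tc\le\varepsilon$, each group exceeds the earlier groups by at least $c$ in both coordinates. The whole placement is therefore compatible. With $\alpha=c^2$, it violates (2) only for $\{i,j\}$. □

**Theorem 2.** *Every order system has at least $(t^2+1)(t-1)$ essential pairs at cutoff $(1-\varepsilon)d_n$. For fixed $\varepsilon\in(0,1)$ and large $n$, this number exceeds $\varepsilon^3n^{3/2}/10$.*

*Proof.* Fix $\sigma$ and count the choices of $(a,k)$ in Proposition 1. By (4), $t^3\sim\frac18(\sqrt3/2)^{3/2}\varepsilon^3n^{3/2}$, and the numerical coefficient exceeds $1/10$. □

### 3.3. Weak, strong and mixed SBCs

**Proposition 2.** *Under the strong SBCs and the cutoff $c$, the distance constraints with $j-i\le w=\lceil3/c\rceil+2$ imply all the others. For fixed $\varepsilon$, they number $O(n^{3/2})$.*

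*Proof.* Let $d=\sqrt\alpha\ge c$. The points $p_i,\dots,p_{i+w}$ are $d$-separated. If $x_{i+w}-x_i<d$, they lie in two vertical strips of width less than $d/2$. Within one strip, ordinates differ by at least $\sqrt3d/2$. This gives $w+1\le4/(\sqrt3d)+2<w$, a contradiction. Hence $x_j-x_i\ge d$ whenever $j-i\ge w$. The count follows from (4). □

**Proposition 3.** *For fixed $\varepsilon$, the weak SBCs and the mixed SBCs with $2\le L\le n/2$ have $\Omega(n^2)$ essential pairs at cutoff $c$, uniformly in $L$.*

*Proof.* Let $s=\lfloor t^2/4\rfloor=\Theta(n)$, and take $n$ so large that $s\ge2$. For the weak SBCs and any distinct $i,j>1$, apply Proposition 1 to an order that begins with $1,i,j$.

For the mixed SBCs, let $b=\min(s,\lfloor n/L\rfloor)\ge2$ and $\ell=\min(s,L)\ge2$. Choose $i$ and $j$ in two different blocks among the first $b$, each at one of the places $2,\dots,\ell$ of its block. Neither is an ancestor of the other in $D$, and each has at most $2s$ ancestors. So some topological order lists at most $4s\le t^2$ labels, then $i$, then $j$.

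By Proposition 1, all these pairs are essential. There are $\binom b2(\ell-1)^2\ge(b\ell)^2/16$ of them, and $b\ell\ge\min(s,n/2)=s$. □

## 4. A narrowing of linear size

A narrowing need not be a relabelling system, since it has to keep only one optimum. We now use this freedom.

### 4.1. Locating an optimal packing

For closed $A\subseteq Q$, let $A_s$ be the set of points of $Q$ within $\ell_\infty$ distance $s$ of $A$. The next lemma is an integrated form of Hadwiger's isoperimetric inequality for the cube [17].

**Lemma 4.** *If $U\subseteq Q$ is a finite union of rectangles with $|U|>0$ and $|U_s|<1$, then*

$$\frac{|U_s|}{1-|U_s|}\ \ge\ e^{4s}\,\frac{|U|}{1-|U|}.$$

*Proof.* The function $a(s)=|U_s|$ is continuous and piecewise polynomial. Except at finitely many $s$, its derivative is the length of the part of the boundary of $U_s$ that lies in the interior of $Q$.

Let $f$ be the indicator of $U_s$, and let $(x,y)$ be uniform in $Q$. By Jensen's inequality,

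$$a(1-a)=\operatorname{Var}f=\mathbb E_y\operatorname{Var}_xf+\operatorname{Var}_y\mathbb E_xf\le\mathbb E_y\operatorname{Var}_xf+\mathbb E_x\operatorname{Var}_yf .$$

The variance of $f$ along a horizontal line is at most $1/4$. It is zero unless the line meets a vertical piece of that boundary. The same holds with the two directions exchanged. Thus $a'\ge4a(1-a)$, and integration gives the claim. □

**Theorem 3.** *Let $C_1,\dots,C_n$ be rectangles of area $1/n$ that tile $Q$. There is an optimal packing $p$ such that, for all $i\le n$,*

$$\operatorname{dist}_\infty(p_i,C_i)\le\Big(1+\frac1{\sqrt3}\Big)d_n .$$

*Proof.* Put $d=d_n$, $h=\frac{\sqrt3}2d^2$ and $\kappa=\frac12+\frac1{\sqrt3}>1$. Let $P$ be a $d$-separated subset of $Q$ of *maximum cardinality* $N$. Then $N\ge n$, and any $n$ distinct points of $P$ form an optimal packing.

Fix a nonempty set $I$ of labels, and define

$$U=\bigcup_{i\in I}C_i,\qquad A=U_{d/2},\qquad M=\#(P\cap A_{\kappa d}).$$

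We have $A_{\kappa d}\subseteq U_{(1+1/\sqrt3)d}$. By Hall's marriage theorem, it suffices to show that $M\ge\#I$.

*Points near $A$.* By averaging, some translate $\Lambda$ of the hexagonal lattice of spacing $d$ has at least $|A|/h$ points in $A$. Since $\kappa>1$, the set $(P\setminus A_{\kappa d})\cup(\Lambda\cap A)$ is $d$-separated. It therefore has at most $N$ points, which gives

$$Mh\ge|A|. \tag{6}$$

*Points far from $A$.* Take the sets $V_q$ given by Lemma 1 for $P$. Let $\varphi$ be the homothety of ratio $1/(1+d)$ that maps $[-d/2,1+d/2]^2$ onto $Q$. It changes each coordinate by at most $d/2$, so $\varphi(V_q)$ lies within $\ell_\infty$ distance $\kappa d$ of $q$. For the $N-M$ points $q\notin A_{\kappa d}$, the sets $\varphi(V_q)$ thus lie in $Q\setminus A$. Hence

$$(N-M)h\le(1+d)^2(1-|A|). \tag{7}$$

*Comparison.* If $M=N$, then $M\ge\#I$. Otherwise (7) gives $|A|<1$. Dividing (6) by (7) and applying Lemma 4, we obtain

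$$\frac M{N-M}\ \ge\ \frac1{(1+d)^2}\cdot\frac{|A|}{1-|A|}\ \ge\ \frac{e^{2d}}{(1+d)^2}\cdot\frac{|U|}{1-|U|}\ \ge\ \frac{|U|}{1-|U|}.$$

It follows that $M\ge N|U|\ge n|U|=\#I$. □

If $d_{n+1}<d_n$, any optimal packing can serve as $P$. In that case *every* optimal packing has a labelling as in Theorem 3.

The argument does not depend on knowing the densest packing of space, as the following extension shows.

**Proposition 4.** *Theorem 3 holds for $n$ points in $[0,1]^k$, tiled by $n$ axis-parallel boxes of equal volume, with the constant $2+k/2$ in place of $1+1/\sqrt3$.*

*Proof.* Let $d$ be the optimal distance. Let $\rho$ be the supremum of the densities of $d$-separated subsets of $\mathbb R^k$ that are invariant under $T\mathbb Z^k$ for some positive integer $T$. Repeat the proof above with $A=U_{kd/2}$ and $\kappa=2$. Averaging gives $M\ge\rho|A|$, where $|\cdot|$ now denotes volume.

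Let $S=P\setminus A_{2d}$ and $W=S+[-d,d]^k$, and fix an integer $T>1+2d$. Take a random translate of a periodic set as above, of density $\rho'$. Delete its points in $W+T\mathbb Z^k$ and insert $S+T\mathbb Z^k$. The result is again periodic and $d$-separated, so its expected density satisfies

$$\rho'(1-|W|/T^k)+\#S/T^k\le\rho .$$

Letting $\rho'\to\rho$ gives $\#S\le\rho|W|$. The homothety from $[-d,1+d]^k$ onto the unit cube changes coordinates by at most $d$, so it maps $W$ into the complement of $A$. Hence $N-M\le\rho(1+2d)^k(1-|A|)$.

Lemma 4 holds in dimension $k$, by iterating the variance inequality over the coordinates. Since $e^{2kd}\ge(1+2d)^k$, the comparison step applies unchanged. □

### 4.2. The box narrowing

Let $m$ be the integer nearest to $\sqrt n$. Since $m^2-m<n\le m^2+m$, we can write $n=n_1+\dots+n_m$ with each $n_k\in\{\lfloor\sqrt n\rfloor,\lceil\sqrt n\rceil\}$. Cut $Q$ into rows of heights $n_k/n$, and cut row $k$ into $n_k$ equal *cells*. The cells $C_1,\dots,C_n$ have area $1/n$ and sides at most $1/(\sqrt n-1)\le\delta$.

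Put $g=2\delta/5<1$. For $C_i=[a,b]\times[a',b']$, define

$$B_i=Q\cap\Big(\big[g\lfloor a/g\rfloor-4g,\ g\lceil b/g\rceil+4g\big]\times\big[g\lfloor a'/g\rfloor-4g,\ g\lceil b'/g\rceil+4g\big]\Big).$$

Then

$$(C_i)_{8\delta/5}\subseteq B_i\subseteq(C_i)_{2\delta}, \tag{8}$$

so $B_i$ has sides at most $5\delta$, or $10+o(1)$ optimal radii. Let $E$ be the set of pairs with $\operatorname{dist}_\infty(B_i,B_j)\le2g$. The *box narrowing* is

$$\max\big\{\alpha\ge0\ \big|\ \|p_i-p_j\|^2\ge\alpha\ \ \forall\{i,j\}\in E,\quad p_i\in B_i\ \ \forall i\le n\big\}. \tag{9}$$

The $\ell_\infty$ distances between boxes are multiples of $g$. Hence

$$\{i,j\}\notin E\quad\Longrightarrow\quad\operatorname{dist}_\infty(B_i,B_j)\ge3g=6\delta/5. \tag{10}$$

**Theorem 4.** *Every feasible solution of (9) is feasible in (1)–(3), and both problems have optimal value $d_n^2$. Moreover $\#E\le80\nu n=O(n)$, which is less than $93n$ for large $n$.*

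*Proof.* Let $(p,\alpha)$ be feasible in (9). Its closest pair of points is at distance at most $d_n\le\delta$, so this pair belongs to $E$ by (10). Thus $\alpha\le\delta^2$, and (10) shows that the omitted constraints hold.

Since $1+1/\sqrt3<8/5$, Theorem 3 together with (4) and (8) gives an optimal packing with $p_i\in B_i$ for all $i$.

Finally, let $\{i,j\}\in E$. By (8), $\operatorname{dist}_\infty(C_i,C_j)\le4.8\,\delta$. So $C_j$ lies in the enlargement of $C_i$ by $5.8\,\delta$, a rectangle with sides at most $12.6\,\delta$. By area, this rectangle contains at most $12.6^2\nu<160\nu$ cells. Summing over $i$ counts each pair twice. □

## 5. Effect of the box narrowing on sBB

### 5.1. The upper bound

**Theorem 5.** *(a) The root relaxation of (9) has value at most $61\delta^2=(61+o(1))d_n^2$.*

*(b) For every $\varepsilon\in(0,1/3]$ there is a branching tree for (9) with $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ nodes, uniformly in $n$, whose leaves all have relaxation value at most $(1+\varepsilon)^2d_n^2$.*

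*Proof.* (a) Take two adjacent cells in one row. Their labels form a pair in $E$, and by (8) their boxes lie in a $6\delta\times5\delta$ rectangle. Apply Lemma 2.

(b) Let $T=1+8/\varepsilon$, and let $J$ index the cells that meet $[0,T\delta]^2$. By area, $\#J\le\nu(T+1)^2$. We claim that any points $p_i\in B_i$, $i\in J$, have minimum distance $d\le(1+\varepsilon/2)d_n$.

This is clear if $d=0$. It is also clear if $T\delta\ge1$, since $J$ then contains all labels. Otherwise $\#J\ge nT^2\delta^2$, and the points lie in $[0,(T+3)\delta]^2$. Lemma 1 gives $(T\delta/\lambda)d\le(T+3)\delta+d$. As $\lambda\le\delta$, we get

$$d\le\frac{T+3}{T-1}\lambda\le(1+\varepsilon/2)d_n,$$

which proves the claim. This distance is less than $6\delta/5$, so the closest pair belongs to $E$ by (10).

Now bisect the range of each of the $2\#J$ coordinates to depth $q=\lceil\log_2(45/\varepsilon)\rceil$. The tree has $2^{2q\#J}$ leaves. At each leaf these ranges have length at most $5\delta\varepsilon/45\le\varepsilon d_n/3$.

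Apply the claim to the centres of the boxes at a leaf. It gives a pair in $E$ whose two boxes lie in a rectangle of diagonal at most $(1+\varepsilon/2+\sqrt2\,\varepsilon/3)d_n\le(1+\varepsilon)d_n$. Lemma 2 completes the proof. □

### 5.2. The local solver

A row of $n$ equally spaced points spanning a side of $Q$ is a Karush–Kuhn–Tucker (KKT) point of (1)–(3), with equal multipliers on consecutive pairs. When SBCs defining a relabelling system are added, a relabelled copy remains a KKT point, with zero multipliers on the SBCs. Its minimum distance $1/(n-1)$ is smaller than $d_n$ by a factor of order $\sqrt n$. The box narrowing has no such points.

**Theorem 6.** *Every KKT point of (9) with $\alpha>0$, and every local optimum of (9), satisfies $\sqrt\alpha\ge d_n/(116\nu)$. For large $n$ this exceeds $d_n/134$.*

*Proof.* The boxes have nonempty interiors, so coincident points can be separated by an arbitrarily small move. A local optimum therefore has $\alpha>0$. It is also a KKT point: moving the points into the interiors of their boxes, while decreasing $\alpha$ fast enough, verifies the Mangasarian–Fromovitz condition.

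Take a KKT point with $d=\sqrt\alpha>0$. The multipliers $\omega_{ij}\ge0$ of the distance constraints sum to $1$. Put $F_i=\sum_j\omega_{ij}(x_i-x_j)$. By stationarity, $F_i>0$ forces $x_i$ to its upper bound $u_i$, and $F_i<0$ forces it to its lower bound $l_i$.

Let $\Gamma$ be a component, with at least one edge, of the graph of pairs with $\omega_{ij}>0$. All its edges have length $d$. Its points therefore differ in some coordinate, say $x$; the argument for $y$ is identical.

By connectedness, the sum of $F_j$ over the rightmost vertices of $\Gamma$ is positive. So one of them has $x_j=u_j$. Likewise some leftmost vertex has $x_i=l_i$, and $l_i<u_j$.

The bound $l_i$ is a multiple of $g$, and $l_i\le\max(0,1-4g)$. The bound $u_j$ is a multiple of $g$ or equals $1$. In both cases $x_j-x_i\ge g$.

A simple path from $i$ to $j$ in $\Gamma$ thus has at least $g/d$ edges. Its first $\lfloor g/d\rfloor+1$ vertices lie within distance $g$ of $p_i$. By (8), their cells lie in the square of side $2(g+3\delta)=6.8\,\delta$ centred at $p_i$. Comparing areas gives $g/d\le6.8^2\nu$. Hence $d\ge\delta/(116\nu)\ge d_n/(116\nu)$. □

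## 6. Conclusion

Measured by the number of distance constraints left at a fixed relative cutoff, no order system improves on the strong SBCs by more than a constant factor. A narrowing that exploits optimality does improve on them. Explicit variable bounds reduce the formulation to linear size, and give constant-factor guarantees for both bounds computed at the sBB root node.

The constants have not been optimized, and we make no claim about running times on small instances. The lower bounds concern the feasible set, not merely the optimal value. It remains open whether the $\Omega(n^{3/2})$ bound extends to all convex relabelling systems, and what the correct order is when the relative gap $\varepsilon$ tends to zero with $n$.

## References

[1] A. Costa, P. Hansen, L. Liberti, On the impact of symmetry-breaking constraints on spatial Branch-and-Bound for circle packing in a square, Discrete Applied Mathematics 161 (2013) 96–106.

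[2] K. Anstreicher, Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming, Journal of Global Optimization 43 (2009) 471–484.

[3] A. Costa, P. Hansen, L. Liberti, Bound constraints for Point Packing in a Square, in: Proceedings of the Cologne-Twente Workshop on Graphs and Combinatorial Optimization, 2011.

[4] A. Costa, Valid constraints for the Point Packing in a Square problem, Discrete Applied Mathematics 161 (2013) 2901–2909.

[5] M. Locatelli, U. Raber, Packing equal circles in a square: a deterministic global optimization approach, Discrete Applied Mathematics 122 (2002) 139–166.

[6] M. Markót, T. Csendes, A new verified optimization technique for the "packing circles in a unit square" problems, SIAM Journal on Optimization 16 (2005) 193–219.

[7] C. Hojny, L. Liberti, A computational comparison of handling distance constraints in MINLP, arXiv:2605.02305 (2026).

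[8] A. Khajavirad, The circle packing problem: a theoretical comparison of various convexification techniques, arXiv:2404.03091 (2024).

[9] N. Oler, An inequality in the geometry of numbers, Acta Mathematica 105 (1961) 19–48.

[10] M. Laczkovich, Uniformly spread discrete sets in $\mathbb R^d$, Journal of the London Mathematical Society 46 (1992) 39–57.

[11] Y. Smilansky, Y. Solomon, BiLipschitz and bounded displacement equivalence of Delone sets, arXiv:2609.01763 (2026).

[12] G. Fejes Tóth, G. Kuperberg, W. Kuperberg, Highly saturated packings and reduced coverings, Monatshefte für Mathematik 125 (1998) 127–145.

[13] L. Fejes Tóth, Lagerungen in der Ebene, auf der Kugel und im Raum, Springer, Berlin, 1953.

[14] G. McCormick, Computability of global solutions to factorable nonconvex programs: Part I, Mathematical Programming 10 (1976) 147–175.

[15] H. Murata, K. Fujiyoshi, S. Nakatake, Y. Kajitani, VLSI module placement based on rectangle-packing by the sequence-pair, IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems 15 (1996) 1518–1524.

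[16] C. Gaetz, Y. Gao, Separable elements and splittings of Weyl groups, Advances in Mathematics 374 (2020) 107389. Numbering as in arXiv:1911.11172.

[17] H. Hadwiger, Gitterperiodische Punktmengen und Isoperimetrie, Monatshefte für Mathematik 76 (1972) 410–418.
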